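\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\inn}{in}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Proximal Equilibrium Operators With Reusable or Non-Expansive Weights Cannot Be Accelerated: Linear Depth Is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal equilibrium operators (PEOs) are neural operators which solve the convex programs $\min(f+g)$, for infinitely many losses $g$ at once, using the proximal map of $f$ as their activation. Kratsios, Neufeld, and Schmocker certify that depth $\mathcal O(1/\eta)$ suffices for accuracy $\eta$. Accelerated splitting methods take only $\mathcal O(\eta^{-1/2})$ steps, so one expects better weights to give a much shallower PEO.

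We prove that they do not, provided that either of two properties of the certified weights is kept. If the weights are reusable, meaning independent of $f$, then depth $\Omega(1/\eta)$ is necessary at every rank and width. In the strongly convex regime, such weights cannot even improve the contraction factor of forward-backward splitting. If the weights are tailored to $f$ but the state matrices are non-expansive, then one explicit $f$ forces depth $\Omega(1/\eta)$, again at every rank and width. Finally, with no restriction on the weights, we show that the certified rank, depth, and width are optimal for approximating the forward-backward selector; here the depth bound holds up to quasi-polynomial width.
\end{abstract}

\noindent\textbf{Keywords:} Operator Learning, Convex Optimization, Lower Bounds, Algorithm Unrolling, Acceleration.

\section{Introduction}

Let $X$ be a separable Hilbert space. This paper concerns the depth that a neural operator needs in order to solve all of the programs
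\begin{equation}\label{eq:problem}
 \min_{x\in X}\ \ell_{f,g}(x),\qquad \ell_{f,g}:=f+g,
\end{equation}
where $f$ is a convex regularizer, which may encode constraints, and the input $g$ is a smooth convex loss.

Kratsios, Neufeld, and Schmocker~\cite{KNS} designed the \emph{proximal equilibrium operator} (PEO) for this task. A PEO layer samples $g$ around the current state, applies an affine map and then the proximal map of $f$, and averages the result with the current state. Their training algorithm writes down weights for which each layer performs one forward-backward step. The resulting PEO has logarithmic rank and width, and its depth is linear in the reciprocal accuracy $1/\eta$.

These weights use little of the architecture: every state matrix is the identity, and all biases and gates vanish. Meanwhile, momentum reduces the number of forward-backward steps to $\mathcal O(\eta^{-1/2})$~\cite{Guler,BT}, and well-chosen step sizes alone reduce it to $\mathcal O(\eta^{-0.79})$~\cite{BA}. It is therefore natural to ask whether linear depth is an artifact of the construction.

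\subsection{Main Contributions}

The weights of~\cite{KNS} have two useful properties. They are \emph{reusable}: given the structural constants, the same weights serve every $f$, which enters only through the activation. Their state matrices are also \emph{non-expansive}. We show that each property, on its own, forces linear depth.

Our main result (Theorem~\ref{thm:reusable}) exhibits four strongly convex regularizers on which forward-backward splitting contracts by a given factor $q$. Any weights of depth $L$ leave an error of at least $Dq^L/12$ on one of them, where $D$ bounds the norm of the minimizers. Plain forward-backward splitting has error at most $Dq^L$. Thus layer-dependent matrices, biases, gates, and unlimited rank and width together gain at most a factor of $12$ in the worst case. The depth bound $\Omega(1/\eta)$ follows (Corollary~\ref{cor:reusable}). The proof traps the four trajectories in a slowly widening convex cone.

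Our second main result (Theorem~\ref{thm:stable}) lets the weights depend on $f$. For one explicit radial $f$, the depth multiplied by the total expansion of the state matrices is $\Omega(1/\eta)$. The weights acting on the loss may be arbitrarily large. Both results hold whichever near-optimal point the PEO aims for.

\subsection{Secondary Contributions}

The main theorem of~\cite{KNS} approximates one particular near-optimal point, the forward-backward selector. For this target we need no assumption on the weights. Theorem~\ref{thm:selector} shows that the certified rank is optimal up to an additive constant. When the approximation tolerance is at most $\eta$, the certified number of loss evaluations is optimal up to a constant factor, and so is the certified depth, even among PEOs of quasi-polynomial width.

\subsection{Related Work}

General lower bounds for operator learning~\cite{LS} concern worst-case operators of a given regularity, and do not apply to the particular solution operator of~\eqref{eq:problem}. We know of no earlier published lower bound for PEOs.

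The closest results come from optimization. The rate $1/L$ is known to be tight for forward-backward splitting itself~\cite{THG}, whereas the optimal rate among general proximal methods with a fixed step is $1/L^2$~\cite{Guler,JDR}. Reusable weights are an analogue of the oblivious methods of Arjevani and Shamir~\cite{AS}. That paper and~\cite{ASS} use quadratic objectives to rule out acceleration for certain \emph{stationary} methods. Our weights change between layers, and in our model the scalar quadratics can be accelerated (Section~\ref{s:discussion}). Park and Ryu~\cite{PR} prove that the factor $q$ is optimal for general contractions, but their hard instances are not proximal maps of convex functions. Recent lower bounds for gradient descent with prescribed step sizes~\cite{MC,YL,JH} concern a different class of methods, in which partial acceleration is possible.

For networks with proximal activations and norm-constrained weights, see~\cite{CP}. The proof of Theorem~\ref{thm:selector} uses two classical ideas: hiding bumps along a trajectory, from the complexity theory of initial value problems~\cite{Kac}, and choosing a direction missed by a whole batch of queries, from parallel convex optimization~\cite{Nem}.

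\subsection{Organization of Paper}

Section~\ref{s:prelim} recalls the architecture and its certificates. Section~\ref{s:main} states and discusses the lower bounds, Section~\ref{s:conclusion} concludes, and Section~\ref{s:proofs} contains the proofs.

\section{Preliminaries}\label{s:prelim}

\paragraph{Notation.}
The real Hilbert space $X$ has an orthonormal basis $(e_j)_{j\ge0}$. We write $P_R$ for the projection onto $E_R:=\operatorname{span}\{e_0,\dots,e_{R-1}\}$, which we identify with $\R^R$. The indicator $\iota_C$ equals $0$ on $C$ and $\infty$ elsewhere, $\mathbf 1$ is a vector of ones, and $\log$ is the natural logarithm. Throughout, the \emph{structural constants} $\lambda,r,D>0$ and $h\in(0,1/\lambda]$ are fixed.

\paragraph{Regularizers and Losses.}
For a proper, convex, lower semicontinuous $f$, let $\prox_{hf}(u)$ be the minimizer of $hf+\frac12\|\cdot-u\|^2$. This map is $1$-Lipschitz. We call $f$ \emph{admissible} if $\prox_{hf}(E_R)\subseteq E_R$ for all $R\ge1$. Let $\mathfrak G_f$ be the set of convex $g\in C^1(X;\R)$ with $\lambda$-Lipschitz gradient such that
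\begin{equation}\label{eq:tails}
 \|(I-P_R)\nabla g(x)\|\le\sqrt r\,2^{-R/4}\qquad\text{for all }x\in X,\ R\ge0,
\end{equation}
and such that $\ell_{f,g}$ has a minimizer of norm at most $D$. For the admissible $f$ used below, the family $\mathfrak G_f$ satisfies \cite[Assumption~3.1]{KNS} with $C_f=0$.

\subsection{Proximal Equilibrium Operators and Their Certificates}

\begin{definition}[Proximal Equilibrium Operator~\cite{KNS}]
\emph{Weights} of rank $R$, width $M$, and depth $L$ consist of $A^{(l)}\in\R^{R\times R}$, $B^{(l)}\in\R^{R\times M}$, $b^{(l)}\in\R^R$, shifts $x^{(l)}_1,\dots,x^{(l)}_M\in E_R$, and gates $\gamma^{(l)}\in[0,1]$, for $0\le l<L$. With the activation $\sigma_f:=P_R\prox_{hf}$, they define the PEO $\G_f(g):=x^{(L)}$, where $x^{(0)}=0$ and
\begin{equation}\label{eq:layer}
 x^{(l+1)}=\gamma^{(l)}x^{(l)}+(1-\gamma^{(l)})\,
 \sigma_f\Big(A^{(l)}x^{(l)}+B^{(l)}\big(g(x^{(l)}+x^{(l)}_m)\big)_{m=1}^M+b^{(l)}\Big).
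\end{equation}
\end{definition}

A point $x$ is \emph{$\eta$-optimal} if $\ell_{f,g}(x)\le\inf\ell_{f,g}+\eta$. We call $\G_f$ an \emph{$(\eta,\varepsilon)$-solver} if, for every $g\in\mathfrak G_f$, the output $\G_f(g)$ lies within distance $\varepsilon$ of some $\eta$-optimal point. A PEO with objective gap at most $\eta$ is an $(\eta,0)$-solver.

Put $N:=\lceil D^2/(2h\eta)\rceil$. The \emph{forward-backward selector} $S_\eta(g)$ is the $N$th iterate of $x\mapsto\prox_{hf}(x-h\nabla g(x))$, started at $0$. It is $\eta$-optimal. For admissible $f$ and $\varepsilon\in(0,1]$, the following certificates are proved in~\cite{KNS}.
\begin{itemize}
\item[(C1)] A PEO of depth $N$, rank $R=\lceil4\log_2(1+3h\sqrt rN/\varepsilon)\rceil$, and width $R+1$ approximates $S_\eta$ within $\varepsilon$ on $\mathfrak G_f$. In particular, it is an $(\eta,\varepsilon)$-solver \cite[Theorem~3.3]{KNS}.
\item[(C2)] If $f$ is finite and Lipschitz on the ball of radius $2D+1$, this PEO has objective gap $\eta+\mathcal O(\varepsilon)$ \cite[Theorem~3.4]{KNS}.
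\item[(C3)] If $f$ is $\mu$-strongly convex and $q=(1+h\mu)^{-1}$, then depth $\lceil\log(1+2D/\varepsilon)/\log(1/q)\rceil$ suffices to approximate the minimizer within $\varepsilon$ \cite[Proposition~3.6]{KNS}.
\end{itemize}
In each case $A^{(l)}=I$, and the weights depend only on the structural constants, the accuracies, and, in (C3), on $q$.

\section{Main Lower Bounds}\label{s:main}

\subsection{The Main Result: Reusable Weights Cannot Accelerate}

Set
\[
 z:=(-D,-D/2,D/2,D),\qquad I_1=I_2:=[-D,-D/2],\qquad I_3=I_4:=[D/2,D].
\]
For $\mu>0$ and $i=1,\dots,4$, define
\begin{equation}\label{eq:four}
 f_i(x):=\begin{cases}\frac\mu2(t-z_i)^2,&x=te_0\text{ with }t\in I_i,\\ \infty,&\text{otherwise.}\end{cases}
\end{equation}
Each $f_i$ is admissible and $\mu$-strongly convex, with minimizer $z_ie_0$. Hence the zero loss belongs to $\mathfrak G_{f_i}$.

\begin{theorem}[Optimal Contraction Factor for Reusable Weights]\label{thm:reusable}
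Let $\mu>0$ and $q=(1+h\mu)^{-1}$. For any weights of depth $L$, of any rank and width, the four PEOs with these weights satisfy
\[
 \max_{1\le i\le4}\|\G_{f_i}(0)-z_ie_0\|\ \ge\ \frac{D}{12}\,q^L .
\]
\end{theorem}

Accuracy $\varepsilon$ therefore requires $L\ge\log(D/(12\varepsilon))/\log(1/q)$. The ratio of this bound to the depth in (C3) tends to one as $\varepsilon\downarrow0$. Taking $\mu$ proportional to $\eta$ gives the converse to the depth bound in (C1).

\begin{corollary}[Linear Depth for Reusable Weights]\label{cor:reusable}
Let $\eta>0$ and $0\le\varepsilon\le D/48$. If one set of weights, of any rank and width, makes $\G_f$ an $(\eta,\varepsilon)$-solver for every admissible $f$, then
\[
 L\ \ge\ \frac{D^2}{7000\,h\eta}.
\]
\end{corollary}

\subsection{Weights Tailored to the Regularizer}

We now fix $f$ and allow the weights to be chosen for it. Put $\rho:=\sqrt r/4$, $S:=2D+1+2h\rho$, and
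\begin{equation}\label{eq:radial}
 f_\star(x):=\rho\|x\|+\rho(\|x\|-D)_++\iota_{\{\|\cdot\|\le2D+1\}}(x).
\end{equation}
This regularizer is admissible, does not depend on $\eta$, and satisfies the hypothesis of (C2). Define the \emph{expansion} of a set of weights by
\[
 \Gamma:=\prod_{l=0}^{L-1}\max\{1,\|A^{(l)}\|_{\mathrm{op}}\}.
\]

\begin{theorem}[Depth-Expansion Trade-Off]\label{thm:stable}
Let $0<\eta\le\rho D/16$ and $0\le\varepsilon\le D/8$. Every $(\eta,\varepsilon)$-solver $\G_{f_\star}$, of any rank and width, satisfies
\[
 L\,\Gamma\ \ge\ \frac{\rho D^2}{3072\,S\,\eta}.
\]
In particular, if $\|A^{(l)}\|_{\mathrm{op}}\le1$ for all $l$, then $L=\Omega(1/\eta)$.
\end{theorem}

\subsection{Arbitrary Weights and the Forward-Backward Selector}

\begin{theorem}[Optimal Rank, Width, and Depth for the Selector]\label{thm:selector}
There is $c>0$, depending only on the structural constants, with the following property. Let $f=0$ and $\eta,\varepsilon\in(0,c]$, and put $n:=\min\{N,D/\varepsilon\}$ and $Q:=DN/\varepsilon$. If a PEO satisfies $\|\G_f(g)-S_\eta(g)\|\le\varepsilon$ for all $g\in\mathfrak G_f$, then
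\begin{itemize}
\item[(i)] $R\ge4\log_2(h\sqrt rN/\varepsilon)$;
\item[(ii)] $LM\ge c\,n\log Q$;
\item[(iii)] $L\ge c\,n$, provided that $M\le\exp(c\log^2Q)$.
\end{itemize}
\end{theorem}

For small $\varepsilon$, the rank in (C1) exceeds the bound in (i) by at most $9$. If $\varepsilon\le\eta$, then $n$ is of order $1/\eta$. In that case no polynomial width lowers the order of the depth in (C1), and at that depth the order of the width cannot be lowered either.

\subsection{Discussion}\label{s:discussion}

\paragraph{Why Can a PEO Not Emulate Momentum?}
Momentum needs two iterates. One would like to store the second in spare coordinates, but these also pass through $\sigma_f$, which may erase them. Negative weights offer another route. If the constraint $t\in I_i$ is dropped from~\eqref{eq:four}, then scalar weights $a_l$, with zero biases and gates, give the output
\[
 z_i(1-q)(1+a_{L-1}q+a_{L-1}a_{L-2}q^2+\cdots)\,e_0 .
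\]
This is Horner's scheme, and it reproduces Chebyshev acceleration to any precision. The constraints prevent it: an affine map which magnifies one pair of trajectories too much pushes the other pair out of its interval, where the activation merges them.

\paragraph{Which Changes to the Architecture Would Help?}
Lemma~\ref{lem:cone} concerns convex cones, so Theorem~\ref{thm:reusable} persists if each gate is replaced by any nonnegative combination of the current activation and all earlier states. A skip connection with a negative coefficient, in contrast, permits the accelerated method of~\cite{BT}. With layer-dependent proximal steps $h_l$, the same proof gives the bound $\frac D{12}\prod_l(1+h_l\mu)^{-1}$, which leaves room for the long steps of~\cite{BA}.

\paragraph{What Is Not Covered?}
We prove no lower bound for solvers whose weights are both tailored to $f$ and arbitrarily expansive, and which may choose their own near-optimal point. Nor do the first two theorems apply to the subclass of pure constraints $f=\iota_C$. There the activation does not depend on $h$, so the matrices $B^{(l)}$ can already implement long steps.

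\section{Conclusion}\label{s:conclusion}

The linear depth certified in~\cite{KNS} is optimal among reusable weights and among non-expansive weights, regardless of rank and width. For the forward-backward selector, it is optimal among all weights of polynomial width. Any general construction of shallower PEO solvers must both inspect the regularizer and amplify the hidden state.

\section{Proofs of the Lower Bounds}\label{s:proofs}

Auxiliary notation is local to each subsection.

\subsection{Invariant Cones and Reusable Weights}

We regard $y\in\R^4$ as two pairs of points, and measure their outer and inner separations by
\[
 \out(y):=\max\{y_3,y_4\}-\min\{y_1,y_2\},\qquad
 \inn(y):=\min\{y_3,y_4\}-\max\{y_1,y_2\}.
\]
The functions $\out$ and $-\inn$ are sublinear, and are unchanged by adding a multiple of $\mathbf 1$. Moreover,
\begin{equation}\label{eq:outin}
 \out(y)-\inn(y)=|y_1-y_2|+|y_3-y_4|\ge0 .
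\end{equation}
For $\kappa>1$, put $\psi_\kappa:=\out-\kappa\inn$ and $K_\kappa:=\{\psi_\kappa\le0\}$. This set is a convex cone containing $0$. By~\eqref{eq:outin}, we have $\inn\ge0$ on $K_\kappa$, so the cones increase with $\kappa$. The target $z$ has $\out(z)=2D$ and $\inn(z)=D$, and thus lies in $K_\kappa$ only when $\kappa\ge2$.

Let $\pi:\R^4\to I_1\times\dots\times I_4$ be the coordinatewise projection.

\begin{lemma}[Slowly Widening Cones]\label{lem:cone}
Let $\kappa\in[3/2,2]$, $q\in(0,1)$, and $\kappa':=q\kappa+2(1-q)$. For all $x\in K_\kappa$ and $a,b\in\R$,
\[
 \pi\big(ax+b\mathbf 1+(1-q)z\big)\in K_{\kappa'} .
\]
\end{lemma}

\begin{proof}
Write $y=ax+b\mathbf 1+(1-q)z$ and $p=\pi(y)$. Note that $\kappa'\ge\kappa$. The two intervals are at distance $D$, so $\inn(p)\ge D$.

If $p_1=p_2$ or $p_3=p_4$, then~\eqref{eq:outin} gives $\out(p)\le\inn(p)+D/2\le\frac32\inn(p)$, and we are done.

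Suppose that neither pair has merged. If $p_1<p_2$, then $p_1$ is not the right endpoint of $I_1$ and $p_2$ is not its left endpoint. Hence $y_1\le p_1<p_2\le y_2$. The same reasoning applies in the other order and to the other pair. Therefore
\[
 \out(p)\le\out(y),\qquad \inn(p)\ge\inn(y).
\]
If $a\ge0$, sublinearity gives
\[
 \psi_\kappa(p)\le\psi_\kappa(y)\le a\psi_\kappa(x)+(1-q)\psi_\kappa(z)
 \le(1-q)(2-\kappa)D\le(\kappa'-\kappa)\inn(p),
\]
which says that $p\in K_{\kappa'}$. If $a<0$, then $\out(ax)=a\inn(x)\le0$, and so
\[
 \out(p)\le\out(y)\le2(1-q)D\le\kappa'\inn(p).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reusable}]
Completing the square shows that $\sigma_{f_i}(u)$ equals $e_0$ times the projection of $q\ip u{e_0}+(1-q)z_i$ onto $I_i$. Thus the $l$th state of $\G_{f_i}(0)$ has the form $\xi_i^{(l)}e_0$. All sampled losses vanish, so~\eqref{eq:layer} becomes
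\[
 \xi^{(l+1)}=\gamma^{(l)}\xi^{(l)}+(1-\gamma^{(l)})\,\pi\big(a_l\xi^{(l)}+b_l\mathbf 1+(1-q)z\big),\qquad \xi^{(0)}=0.
\]
Here $a_l=q\ip{A^{(l)}e_0}{e_0}$ and $b_l=q\ip{b^{(l)}}{e_0}$ do not depend on $i$.

Put $\kappa_l=2-q^l/2$, so that $\kappa_0=3/2$ and $\kappa_{l+1}=q\kappa_l+2(1-q)$. Since the cones are convex and nested, Lemma~\ref{lem:cone} and induction give $\xi^{(l)}\in K_{\kappa_l}$. With $\delta=\max_i|\xi_i^{(L)}-z_i|$, we obtain
\[
 2D-2\delta\le\out(\xi^{(L)})\le\kappa_L\inn(\xi^{(L)})\le\kappa_L(D+2\delta)\le2D+4\delta-\tfrac12Dq^L .
\]
Hence $\delta\ge Dq^L/12$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reusable}]
Take $\mu=4608\,\eta/D^2$. Every $\eta$-optimal point of $f_i$ is within $\sqrt{2\eta/\mu}=D/48$ of $z_ie_0$. Theorem~\ref{thm:reusable} therefore gives $Dq^L/12\le D/24$. Thus $2\le(1+h\mu)^L\le e^{h\mu L}$, and $L\ge(\log2)/(h\mu)\ge D^2/(7000h\eta)$.
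\end{proof}

\subsection{Angular Speed and Non-Expansive Weights}

For $f_\star$ and a linear loss, the minimizer jumps when the slope of the loss crosses a sphere. We show that, on average over this sphere, one layer creates only a small part of the jump, however large its loss weights are.

Let $|u\wedge v|:=(\|u\|^2\|v\|^2-\ip uv^2)^{1/2}$, which is a seminorm in each argument. For $u\ne0$, put $\omega(u,v):=|u\wedge v|/\|u\|^2$. This is the speed of $u/\|u\|$ when $u$ moves with velocity $v$. Below, $\theta$ is uniform on the unit sphere of $E_4=\R^4$. We use the classical fact that its first two coordinates, in any orthonormal basis, are uniform on the unit disc.

\begin{lemma}[Mean Angular Speed]\label{lem:angle}
Let $W:\R^4\to\R^k$ be linear and let $b\in\R^k$ lie outside its range. Then $\mathbb E\,\omega(b+W\theta,W\theta)\le6$.
\end{lemma}

\begin{proof}
By enlarging $k$ and by continuity, we may assume that the singular values $s_1\ge\dots\ge s_4$ of $W$ are positive. Choose orthonormal coordinates in which $W\theta=(s_1\theta_1,\dots,s_4\theta_4,0,\dots,0)$. Write $u=b+W\theta$. For suitable constants $c_1,c_2$, we have $u_i=s_i(\theta_i-c_i)$ for $i=1,2$. Let $y=(\|u\|^2-u_1^2)^{1/2}$. Splitting off the first coordinate of $W\theta$ gives
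\begin{equation}\label{eq:split}
 \omega(u,W\theta)\le\frac{s_1y}{u_1^2+y^2}+\frac{s_2}{\|u\|}.
\end{equation}
The second term is at most $\|(\theta_1-c_1,\theta_2-c_2)\|^{-1}$. The mean of this function over the disc is largest when $c_1=c_2=0$, where it equals $2$.

For the first term, let $\beta=(\|b\|^2-b_1^2)^{1/2}$, $Y=\beta+s_2$, and $\zeta=\frac13\min\{1,|\theta_2-c_2|\}$. We claim that $\zeta Y\le y\le Y$. The upper bound is the triangle inequality. If $\beta\ge2s_2$, then $y\ge\beta-s_2\ge Y/3$. Otherwise $s_2\ge Y/3$, and $y\ge|u_2|\ge\zeta Y$. Splitting the real line at $|x|=\zeta Y$ and $|x|=Y$ shows that
\[
 \int_\R\ \sup_{\zeta Y\le y\le Y}\frac{y}{x^2+y^2}\,dx=\frac\pi2+\log\frac1\zeta+\frac\pi2 .
\]
Integrate first in $\theta_1$, substituting $x=u_1$. The mean of the first term of~\eqref{eq:split} is then at most
\[
 \frac1\pi\int_{-1}^1\Big(\pi+\log\frac1\zeta\Big)d\theta_2\le\frac{2\pi+2\log3+2}{\pi}<4.\qedhere
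\]
\end{proof}

Write $\sigma=\sigma_{f_\star}$. Its range lies in the ball of radius $2D+1$, and the proximal optimality condition gives
\begin{equation}\label{eq:saturation}
 \sigma(u)=(2D+1)\,u/\|u\|\qquad\text{whenever }\|u\|\ge S .
\end{equation}

\begin{lemma}[Separation Created by One Layer]\label{lem:layer}
Let $T\ge S$, $0<\mu\le\rho/2$, and $b\in E_R$. Let $W:E_4\to E_R$ be linear, and let $w(\theta)\in E_R$ be measurable with $\|w(\theta)\|\le T$. Then
\[
 \mathbb E\,\big\|\sigma\big(w(\theta)+b+(\rho+\mu)W\theta\big)-\sigma\big(w(\theta)+b+(\rho-\mu)W\theta\big)\big\|\le192\,T\mu/\rho .
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection onto the ball of radius $T$. By~\eqref{eq:saturation}, $\sigma=\sigma\circ\Pi$. Since $\sigma$ is $1$-Lipschitz, it suffices to prove the bound with $\Pi$ in place of $\sigma$.

Fix $\theta$ and put $v=W\theta$, $u_0=b+tv$, and $u=u_0+w(\theta)$. In $E_R\times\R$, let $\hat u=(u_0,T)$ and $\hat v=(v,0)$, so that
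\[
 |\hat u\wedge\hat v|^2=|u_0\wedge v|^2+T^2\|v\|^2 .
\]
We claim that the curve $t\mapsto\Pi(u)$ has speed at most $8T\omega(\hat u,\hat v)$. If $\|u_0\|\le2T$, then $\|\hat u\|^2\le5T^2$, and the speed is at most $\|v\|\le5T\omega(\hat u,\hat v)$. Otherwise $\|u\|\ge\|u_0\|/2>T$, so the speed equals $T\omega(u,v)$. In this case $\|u\|^2\ge\|\hat u\|^2/5$ and
\[
 |u\wedge v|\le|u_0\wedge v|+T\|v\|\le\sqrt2\,|\hat u\wedge\hat v| .
\]
The claim follows because $5\sqrt2<8$.

Lemma~\ref{lem:angle}, applied to the vector $(b,T)$ and the map $(tW,0)$, gives $\mathbb E\,\omega(\hat u,\hat v)\le6/t\le12/\rho$ for $t\in[\rho-\mu,\rho+\mu]$. Integrating over this interval proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
\emph{Test losses.} Put $\mu=8\eta/D\le\rho/2$ and $t_\pm=\rho\pm\mu$. For $C\in\R$, consider
\[
 g_\pm(x)=C-t_\pm\ip\theta x .
\]
Their gradients lie in $E_4$ and have norm at most $\sqrt r/2$, so~\eqref{eq:tails} holds. We have
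\[
 \ell_{f_\star,g_-}(x)-C\ge\mu\|x\|,\qquad
 \ell_{f_\star,g_+}(x)-C\ge-\mu\|x\|+\rho(\|x\|-D)_+\ge-\mu D .
\]
The minimizers are therefore $0$ and $D\theta$, and both losses belong to $\mathfrak G_{f_\star}$. The same inequalities show that $\eta$-optimal points have norm at most $D/8$ for $g_-$, and at least $7D/8$ for $g_+$. Consequently,
\begin{equation}\label{eq:jump}
 \|\G_{f_\star}(g_+)-\G_{f_\star}(g_-)\|\ge D/2\qquad\text{for all }\theta\text{ and }C .
\end{equation}

\emph{Removing the dependence on the loss level.} All states have norm at most $2D+1\le S$. At state $x$, the argument of $\sigma$ in layer $l$ is
\[
 A^{(l)}x+b^{(l)}+t_\pm W_l\theta+\big(C-t_\pm\ip\theta x\big)B^{(l)}\mathbf 1,
 \qquad W_l\theta:=-B^{(l)}\big(\ip\theta{x_m^{(l)}}\big)_{m=1}^M .
\]
Let $C\to\infty$. If $B^{(l)}\mathbf 1\ne0$, then by~\eqref{eq:saturation} the activation converges, uniformly over the possible states, to a vector which does not depend on $x$, $\theta$, or the sign. If $B^{(l)}\mathbf 1=0$, the layer does not involve $C$. By induction, the states converge to limits $x^{(l)}_\pm(\theta)$, which are continuous in $\theta$. Put $\delta_l=\mathbb E\|x_+^{(l)}-x_-^{(l)}\|$. Then $\delta_0=0$, and $\delta_L\ge D/2$ by~\eqref{eq:jump}.

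\emph{Accumulating the separation.} Let $a_l=\max\{1,\|A^{(l)}\|_{\mathrm{op}}\}$. If $B^{(l)}\mathbf 1\ne0$, then $\delta_{l+1}\le\delta_l$. Otherwise, change first the state and then the slope. The first change is controlled by the Lipschitz bound for $\sigma$. The second is controlled by Lemma~\ref{lem:layer}, with $w=A^{(l)}x_-^{(l)}$ and $T=a_lS$. In both cases,
\[
 \delta_{l+1}\le a_l\big(\delta_l+192\,S\mu/\rho\big).
\]
Thus $D/2\le192\,L\Gamma S\mu/\rho$. Substituting $\mu=8\eta/D$ completes the proof.
\end{proof}

\begin{remark}
The factor $\Gamma$ cannot be removed on these test losses. If $h\mu\le D$, a first layer can compute $\sigma(ht_\pm\theta)=h(t_\pm-\rho)_+\theta$. A second layer with $A=\frac{D+h\rho}{h\mu}I$ then returns the exact minimizer. Here $L=2$ and $\Gamma=\Theta(1/\eta)$, whereas (C2) has $L=\Theta(1/\eta)$ and $\Gamma=1$.
\end{remark}

\subsection{Hidden Perturbations and the Selector}

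Let $f=0$. Then $S_\eta(G/h)$ is the $N$th iterate of $x\mapsto x-\nabla G(x)$, started at $0$. Implied constants depend only on the structural constants. We take $\eta$ and $\varepsilon$ small enough, so that $N$ and $Q\ge N$ are large.

For $a>0$, let $H_a$ be the Huber function, equal to $\frac12\|y\|^2$ for $\|y\|\le a$ and to $a\|y\|-a^2/2$ otherwise. It is convex, and its gradient is $1$-Lipschitz and bounded by $a$. Set
\[
 \mu=\frac1{2N},\quad \nu=\frac{h\lambda}2,\quad \beta=2^{-10},\quad s=2^{22}\varepsilon,\quad
 s'=s\sqrt{\mu/\nu},\quad d=\Big\lfloor\frac{\log_2Q}8\Big\rfloor .
\]
We may assume that $\mu\le\nu$ and $12s\le D$.

\paragraph{The Background Loss.}
Let $v\in\operatorname{span}\{e_1,\dots,e_d\}$ satisfy $\|v\|\le Q^{-1/8}$, and put $u=\sqrt{1-\|v\|^2}\,e_0+v$. Let $U=E_{d+1}\cap u^\perp$ and $V=\operatorname{span}\{e_{d+1},\dots,e_{2d}\}$, with orthogonal projections $P_U$ and $P_V$. Define
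\[
 G_0(x)=\mu H_{2D}(\ip xu-D)+\mu H_s(P_Vx)+\nu H_{s'}(P_Ux).
\]
Its gradient iterates are $\bar x_k=t_ku$, where $t_k=D(1-(1-\mu)^k)$. For $k\le N$ we have $(1-\mu)^k\ge\frac12$, and hence
\begin{equation}\label{eq:speed}
 t_k\le D/2,\qquad D/(4N)\le t_{k+1}-t_k\le D/(2N).
\end{equation}

\paragraph{The Cells.}
Put $p=\lceil12Ns/D\rceil\le N$ and $J=\lfloor N/p\rfloor$. Then $pJ\ge N/2$ and $J\ge2^{-28}n$. Define
\[
 \Xi x=\frac{\ip xuu+P_Vx}s+\frac{P_Ux}{s'},\qquad
 Z_i=\{x:\|\Xi(x-\bar x_{ip})\|<1\},\quad0\le i<J .
\]
If $x$ and $x'$ lie in different cells, then~\eqref{eq:speed} gives
\begin{equation}\label{eq:cells}
 |\ip{x-x'}u|\ge\frac{pD}{4N}-2s\ge\max\Big\{s,\frac D{12N}\Big\},\qquad \|P_U(x-x')\|\le2s' .
\end{equation}

\paragraph{The Perturbations.}
For $\|w\|\le1$, let $\chi_w(\xi)=\ip w\xi(1-\|\xi\|^2)_+^2$. This function is $C^1$, and on the unit ball
\[
 \nabla\chi_w(\xi)=(1-\|\xi\|^2)^2w-4(1-\|\xi\|^2)\ip w\xi\xi .
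\]
The symmetric operator applied to $w$ here has eigenvalues $(1-\|\xi\|^2)^2$ and $(1-\|\xi\|^2)(1-5\|\xi\|^2)$, so $\|\nabla\chi_w\|\le1$. Differentiating again gives $\|\nabla^2\chi_w\|\le12\|\xi\|-4\|\xi\|^3\le8$. Given $w_0,\dots,w_{J-1}$ in the unit ball of $V$, set
\[
 \Psi(x)=\beta\mu s^2\sum_{i<J}\chi_{w_i}\big(\Xi(x-\bar x_{ip})\big),\qquad G=G_0-\Psi .
\]
Note that $G(x)=G_0(x)$ unless $x\in Z_i$ and $\ip{w_i}x\ne0$ for some $i$.

\begin{lemma}[Admissible Perturbations Which Move the Selector]\label{lem:bumps}
Both $G_0/h$ and $G/h$ belong to $\mathfrak G_f$. If a unit vector $e\in V$ satisfies $\ip e{w_i}\ge0$ for all $i$ and $\sum_i\ip e{w_i}\ge J/2$, then $\|S_\eta(G/h)-S_\eta(G_0/h)\|\ge4\varepsilon$.
\end{lemma}

\begin{proof}
\emph{Membership.} It suffices to treat $G$, since $G_0$ is the case $w_i=0$. On each cell, $\nabla^2G_0=\mu s^2\Xi^2\preceq\nu I$ and $\pm\nabla^2\Psi\preceq8\beta\nabla^2G_0$. Off the cells, $\nabla G=\nabla G_0$. A line meets each cell in an interval, so the derivative of $G$ along any unit-speed line is nondecreasing and $2\nu$-Lipschitz. Thus $G$ and $\nu\|\cdot\|^2-G$ are convex, which implies that $\nabla G$ is Lipschitz with constant $2\nu=h\lambda$ \cite[Theorem~18.15]{BC}. The point $Du$ lies outside all cells, and is therefore a minimizer.

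The gradient of $G$ lies in $E_{2d+1}$. It is the sum of a multiple of $u$ of norm at most $D/N$ and a vector of norm at most $3s\sqrt{\mu\nu}=\mathcal O(Q^{-1/2})$. This proves~\eqref{eq:tails} for $G/h$ when $R=0$ or $R>2d$. For $1\le R\le2d$, the tail is $\mathcal O(Q^{-1/8})$, whereas $2^{-R/4}\ge Q^{-1/16}$. So~\eqref{eq:tails} holds in this range too.

\emph{Displacement.} The gradient iterates $x_k$ of $G$ remain in $\R u\oplus V$, because $\nabla G$ maps this subspace into itself. On it, $\nabla\Psi$ is bounded by $\beta\mu s$ and is $8\beta\mu$-Lipschitz. The map $I-\nabla G_0$ is non-expansive, so $\|x_k-\bar x_k\|\le k\beta\mu s\le\beta s/2$ for $k\le N$. In particular, $\|P_Vx_k\|\le s$, and
\[
 \ip e{x_N}=\sum_{k<N}(1-\mu)^{N-1-k}\ip e{\nabla\Psi(x_k)} .
\]
Replacing $x_k$ by $\bar x_k$ changes this sum by at most $N\cdot8\beta\mu\cdot\beta s/2=2\beta^2s$. Moreover,
\[
 \nabla\Psi(\bar x_k)=\beta\mu s\sum_{i<J}\big(1-(t_k-t_{ip})^2/s^2\big)_+^2\,w_i .
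\]
By~\eqref{eq:speed}, the $i$th squared factor is at least $9/16$ when $0\le k-ip\le Ns/D$. There are at least $p/12$ such indices $k$, and all are smaller than $(i+1)p\le N$. Since $\mu pJ\ge1/4$,
\[
 \ip e{x_N}\ge\frac12\cdot\beta\mu s\cdot\frac9{16}\cdot\frac p{12}\cdot\frac J2-2\beta^2s
 \ge3\beta^2s-2\beta^2s=4\varepsilon .
\]
Finally, $\ip e{\bar x_N}=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:selector}]
\emph{(i)} Put $a=\min\{\sqrt r\,2^{-R/4},D/(2hN)\}$ and $g(x)=\lambda H_{a/\lambda}(\ip x{e_R}-D)$. Then $g\in\mathfrak G_f$. Since $\mu\le\nu$, we have $a/\lambda\le D/2$, so the gradient equals $-ae_R$ along the first $N$ iterates. Thus $S_\eta(g)=Nha\,e_R$, which is orthogonal to $E_R$. It follows that $Nha\le\varepsilon$. As $\varepsilon<D/2$, this forces $Nh\sqrt r\,2^{-R/4}\le\varepsilon$.

For the other two parts, we choose $e$ and the $w_i$ as in Lemma~\ref{lem:bumps}, in such a way that $G=G_0$ at every point sampled on the input $G_0/h$. The PEO then returns the same output for $G/h$ and $G_0/h$, although their selectors are at least $4\varepsilon$ apart. This is a contradiction.

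\emph{(ii)} Suppose that $LM\le dJ/2$, and take $v=0$. Let $V_i$ be the subspace of $V$ orthogonal to all sample points in $Z_i$. The cells are disjoint, so
\[
 \sum_i\operatorname{tr}P_{V_i}\ge dJ-LM\ge dJ/2 .
\]
Hence one of the $d$ basis vectors $e$ of $V$ satisfies $\sum_i\ip e{P_{V_i}e}\ge J/2$. The choice $w_i=P_{V_i}e$ gives the contradiction. Therefore $LM>dJ/2\ge c\,n\log Q$.

\emph{(iii)} Suppose that $L\le J/2$ and $M\le\exp(\log^2Q/300)$. We first choose $v$ so that no layer can sample two different cells, wherever its state lies.

If a layer does sample two cells, then by~\eqref{eq:cells} some difference $\Delta$ of two of its shifts satisfies $\ip\Delta u>0$ and $\|P_U\Delta\|\le\alpha\ip\Delta u$, where
\[
 \alpha=\frac{2s'}{\max\{s,D/(12N)\}}\le2\sqrt{\mu/\nu}\,\Big(\frac{12Ns}D\Big)^{1/4}=\mathcal O(Q^{-1/4}).
\]
Then $u$ is within $\alpha$ of $P_{d+1}\Delta/\|P_{d+1}\Delta\|$, and so $v$ lies in a ball of radius $\alpha$ determined by $\Delta$. The shifts do not depend on the input, and there are at most $LM^2\le QM^2$ differences. The fraction of the $d$-dimensional ball $\{\|v\|\le Q^{-1/8}\}$ which they exclude is at most
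\[
 QM^2(\alpha Q^{1/8})^d\le QM^2\exp(-\log^2Q/128)<1 .
\]
Here we used that $\alpha Q^{1/8}\le Q^{-1/16}$ and $d\ge\frac18\log Q$ for large $Q$.

Fix a vector $v$ which is not excluded. On the input $G_0/h$, the PEO samples at most $L\le J/2$ cells. Take any unit $e\in V$, and put $w_i=0$ for the sampled cells and $w_i=e$ for the others. This gives the contradiction. Therefore $L>J/2\ge2^{-29}n$.
\end{proof}

\end{document}
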